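# THE OPTIMAL MIX OF FUNCTION AND DERIVATIVE EVALUATIONS FOR LOCAL MINIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract**—Suppose that a function value costs 1 and that a value together with the gradient costs $c\geqslant1$. We study the greatest efficiency (logarithm of the convergence order per unit cost) with which a deterministic scheme, in exact arithmetic, can approach a nondegenerate local minimizer of an analytic function. In one variable it is determined exactly for every $c$. There are three regimes, and in the middle one an optimal scheme must use both kinds of evaluation. In $n$ variables, for $1\leqslant c\leqslant n$, it is $(\ln n+O(\ln\ln n))/(cn-c^2/2)$ as $n\to\infty$.

## 1. INTRODUCTION

This paper determines when it pays to evaluate derivatives while computing a minimizer. A function value is charged 1, and a value together with the gradient is charged $c\geqslant 1$. A scheme has efficiency $E$ if the number of correct digits grows like $e^{Es}$ after an expenditure $s$. Thus an iteration of order $\rho$ and cost $s$ has efficiency $(\ln\rho)/s$, the logarithm of Ostrowski's index [1].

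We optimize over all deterministic schemes. Memory is unlimited, and both the points and the kind of evaluation are chosen adaptively. The function is analytic, the minimizer is nondegenerate, the scheme starts near it, and arithmetic is exact and free. Writing $\varphi=(1+\sqrt5)/2$, we prove that the optimal efficiency in one variable is

$$E_1(c)=\max\left\{\frac{\ln(1+\sqrt2)}{c},\ \frac{\ln4}{1+c},\ \ln\varphi\right\},\tag{1}$$

and that in $n$ variables, uniformly for $1\leqslant c\leqslant n$,

$$E_n(c)=\frac{\ln n+O(\ln\ln n)}{cn-c^2/2}\qquad(n\to\infty).\tag{2}$$

Both formulas show that choosing between a derivative-free scheme and a derivative-based scheme is not enough. The middle term in (1) is the largest for $1.7455\ldots<c<1.8808\ldots$, and it belongs to a fourth order iteration that alternates the two kinds of evaluation. In $n$ variables with $c=n/2$, a mixed scheme is at least $4/3-o(1)$ times as efficient as any scheme that uses only one kind.

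Ghosh and Hager [2] developed a quadratically convergent line search that uses two function values per iteration, and Hager [3] developed a counterpart that uses derivatives. In Ref. [2] the first is recommended when the function is cheaper than its derivative. That is a comparison of two particular algorithms, while (1) compares all of them. Tamir [4] computed the orders of successive polynomial interpolation. As the memory grows they tend to $\varphi$ without derivatives and to $1+\sqrt2$ with first derivatives, which accounts for the outer terms of (1). His analysis does not cover other choices of the evaluation points, and such a choice is responsible for the middle term.

Our alternating iteration deliberately overshoots the current estimate. It resembles Algorithm 2 of Ref. [2], which reflects the best point through the minimizer of an interpolant in order to shrink both sides of a bracket. Placing a node so as to cancel an error term is also the idea behind the zero-finding methods of Jarratt [5] and Brent [6].

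Brent, Winograd and Wolfe [7] bounded the order of every zero-finding scheme that uses a fixed set of derivatives. We borrow their device of perturbing the function by multiples of the node polynomial. For minimization with two kinds of step, two quantities must be followed at once. We control them by a piecewise linear analogue of an extremal norm for the joint spectral radius [8].

In several variables, the reuse of a difference Hessian is due to Shamanskii [9]. Brent [10] computed the efficiencies of such methods for systems of equations, and Ref. [11] gives recent versions for minimization. Our multivariate algorithm is of this kind, and the substance of (2) is that no scheme does better. Quadratic or nearly quadratic lower bounds are known for linear systems solved by scalar products [12] and for nonsmooth convex minimization from values [13]. Lower bounds for smooth strongly convex functions appear in Ref. [14]. These results do not limit the order of convergence on analytic functions.

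## 2. THE COST MODEL AND THE FUNDAMENTAL ITERATIONS

Let $\mathcal A$ be the space of bounded holomorphic functions on the ball $|x|<2$ in $\mathbb C^n$ that are real at real points, with the supremum norm. Fix $f_0\in\mathcal A$ with $\nabla f_0(0)=0$ and $\nabla^2f_0(0)$ positive definite. Each $f$ sufficiently close to $f_0$ has a unique critical point $\alpha=\alpha(f)$ near the origin. It is a local minimizer, and the Hessian and its inverse are uniformly bounded near it. The letter $C$ denotes a constant that depends only on $n$ and $f_0$.

A *single step* returns $f(x)$ and costs 1. A *double step* returns $f(x)$ and $\nabla f(x)$ and costs $c$. Evaluation points are real and satisfy $|x|\leqslant1$. When $n=1$, all our results also hold if a double step returns the values at two simultaneously chosen points, or if both versions are available.

A *scheme* is any deterministic rule which, from the answers to the first $k$ steps, produces an estimate $z_k$ and chooses the next step. If $s_k$ is the cost of those $k$ steps, its *efficiency on* $f$ is

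$$\liminf_{k\to\infty}\frac{\ln\ln(1/|z_k-\alpha|)}{s_k}.$$

The numerator is read as 0 when the error exceeds $1/e$ and as $+\infty$ when the error vanishes. We define $E_n(c)$ as the supremum of the numbers $E$ for which some scheme has efficiency at least $E$ on every $f$ in some neighborhood of $f_0$. Our results hold for every choice of $f_0$.

Consider first $n=1$. We begin with single steps at $0$ and $\pm\epsilon/2$, where $\epsilon$ is small, and we take $f$ so close to $f_0$ that $|\alpha|\leqslant\epsilon/2$. Thereafter the *current estimate* is the critical point in $[-\epsilon,\epsilon]$ of the polynomial $P$ that interpolates all the data.

**Algorithm 1.** Fix one kind of step, and repeatedly take it at the current estimate.

**Algorithm 2.** Repeat the following.

1. Take a double step at the current estimate $x$, and let $z$ be the new estimate.
2. Take a single step at $y=z+(z-x)/2$.

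A node of step $k$ may be displaced by at most $\epsilon^{10^k}$ to avoid an earlier node. When a double step consists of two values, its double node is split in the same way.

**Lemma 1**

*For $\epsilon$ sufficiently small, Algorithm 1 has efficiency at least $\ln\varphi$ with single steps and at least $\ln(1+\sqrt2)/c$ with double steps. Algorithm 2 has efficiency at least $(\ln4)/(1+c)$.*

*Proof.* Let $\omega$ be the monic polynomial whose roots are the nodes, with multiplicity, and put $B=|\omega(\alpha)|+|\omega'(\alpha)|$. Suppose that all nodes lie within $\epsilon$ of $\alpha$; the estimates below preserve this property. Hermite's formula gives

$$f(t)-P(t)=\frac{\omega(t)}{2\pi i}\oint_{|\zeta|=3/2}\frac{f(\zeta)\,d\zeta}{\omega(\zeta)(\zeta-t)}.$$

Since $|\omega(\zeta)|\geqslant1$ on the contour, the integral and its first two derivatives are bounded on $[-1,1]$ independently of the number of nodes. There are at least three nodes, so $P''=f''+O(\epsilon)$ on $[-\epsilon,\epsilon]$ and $|P'(\alpha)|\leqslant CB=O(\epsilon^2)$. Hence the current estimate is well defined and lies within $CB$ of $\alpha$. When new nodes multiply $\omega$ by a polynomial $p$, we have

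$$B^{\rm new}\leqslant B|p(\alpha)|+|\omega(\alpha)p'(\alpha)|.\tag{3}$$

For Algorithm 1, let $\ell\in\{1,2\}$ be the number of nodes added per step. Put $\delta_{-1}=\epsilon$, $\delta_0=\epsilon^{3/2}$ and $\delta_{j+1}=\delta_j^\ell\delta_{j-1}$. Fix a large constant $K$. We claim that after $j$ iterations,

$$|\omega(\alpha)|\leqslant\delta_j\delta_{j-1}/K^2,\qquad B\leqslant\delta_j/K.$$

This holds for $j=0$ when $\epsilon$ is small. If it holds for $j$, the new nodes lie within $\delta_j/4$ of $\alpha$. The first inequality then follows for $j+1$, and (3) gives

$$B^{\rm new}\leqslant\delta_{j+1}\left(\frac1{4K}+\frac2{K^2}\right)\leqslant\frac{\delta_{j+1}}K.$$

Finally, $\ln(1/\delta_j)$ grows like $\rho^j$, where $\rho^2=\ell\rho+1$. Thus $\rho=\varphi$ or $\rho=1+\sqrt2$.

For Algorithm 2, suppose that $B\leqslant\delta$ at the start of an iteration; initially we take $\delta=C\epsilon^2$. Then $x-\alpha=O(\delta)$. By (3), $z-\alpha=O(\delta^2)$, and so $y-\alpha=O(\delta)$. The whole iteration multiplies $\omega$ by $p(t)=(t-x)^2(t-y)$. We have $p(\alpha)=O(\delta^3)$, and the choice of $y$ gives

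$$p'(\alpha)=(\alpha-x)(3\alpha-x-2y)=3(\alpha-x)(\alpha-z)=O(\delta^3).$$

The permitted displacements are smaller than $\delta^2$ and do not affect these bounds. By (3), we may replace $\delta$ by $C\delta^4$ at a cost of $1+c$. □

Now let $n\geqslant2$ and $1\leqslant c\leqslant n$. Define

$$W=cn-\frac{c^2}2=\min_{g\geqslant0}\left\{cg+\tfrac12(n-g)_+^2\right\},\tag{4}$$

where $t_+=\max\{t,0\}$. Note that $W\geqslant cn/2$. The expression in braces is approximately the cost of a difference Hessian when $g$ rows come from gradients and the remaining block comes from values.

**Algorithm 3.** Put $j=\lfloor c\rfloor$ and $m=\lceil n/\ln n\rceil$. Starting from $x=0$, repeat the following.

1. Take a double step at $x$ and put $h=|\nabla f(x)|$. If $h=0$, report $x$ from now on.
2. Take double steps at $x+he_i$ for $i\leqslant n-j$. Use gradient differences to form the first $n-j$ columns of a matrix $A$, and complete its first $n-j$ rows by symmetry.
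3. Take single steps at $x+he_i$ and $x+he_i+he_l$ for $n-j<i\leqslant l\leqslant n$. Use second differences to form the remaining block of $A$.
4. Perform the update $x\leftarrow x-A^{-1}\nabla f(x)$ a total of $m$ times.

**Lemma 2**

*For $f$ sufficiently close to $f_0$, Algorithm 3 has efficiency at least $\ln(m+1)/(W+c(m+2))$. This quantity is $(\ln n-O(\ln\ln n))/W$.*

*Proof.* The number $h$ is comparable to $|x-\alpha|$, and $A=\nabla^2f(\alpha)+O(h)$. Each update in step 4 therefore multiplies the error by $O(h)$, so an iteration has order at least $m+1$. Its cost is

$$c(n-j)+\tfrac12j(j+3)+cm=W+\tfrac12(c-j)^2+\tfrac32j+cm\leqslant W+c(m+2).$$

The last assertion follows from $c\leqslant2W/n$. □

## 3. OPTIMALITY IN ONE VARIABLE

We will follow the two quantities $a=-\ln|\omega(\alpha)|$ and $d=-\ln B$. Up to small errors, their growth is bounded by three maps:

$$M_1(a,d)=(a+d,\,a),\qquad M_2(a,d)=(a+2d,\,a+d),$$
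$$R(a,d)=(2a-d,\,\min\{2a-d,\,2d\}).$$

The first two describe single and double steps at the current estimate. The third describes a single step placed so as to cancel $\omega'(\alpha)$, as in Algorithm 2. Throughout this section, $u=a-d$.

**Lemma 3**

*Let $\sqrt2-1\leqslant\beta\leqslant2\sqrt5-4$, put $\lambda=4/(2+\beta)$, and define*

$$V(a,d)=d+\beta u+\tfrac14\beta^2(2u-d)_+.$$

*Then $V$ is nondecreasing in $a$ and in $d$. For $v=(a,d)$ in the cone $0\leqslant u\leqslant d$,*

$$V(M_1v)\leqslant\lambda V(v),\qquad V(Rv)\leqslant\lambda V(v),\qquad V(M_2v)\leqslant(2+\beta)V(v).$$

*Proof.* The function $V$ is the maximum of two linear functions of $(a,d)$, and their coefficients are positive because $\beta<1/2$. This proves monotonicity.

By homogeneity we may take $d=1$. In the coordinates $(d,u)$, the images of $v$ under $M_1$ and $M_2$ are $(1+u,1)$ and $(2+u,1)$. Its image under $R$ is $(1+2u,0)$ for $u\leqslant1/2$ and $(2,2u-1)$ for $u\geqslant1/2$. All the quantities in question are therefore affine in $u$ on $[0,1/2]$ and on $[1/2,1]$, and three values of $u$ suffice.

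| $u$ | $V(M_1v)$ | $V(Rv)$ | $\lambda V(v)$ |
|---|---|---|---|
| $0$ | $(2+\beta)^2/4$ | $1$ | $4/(2+\beta)$ |
| $1/2$ | $(2+\beta)(6+\beta)/8$ | $2$ | $2$ |
| $1$ | $2+\beta$ | $2+\beta$ | $2+\beta$ |

The first two inequalities reduce to $(2+\beta)^3\leqslant16$ and $\beta^2+8\beta\leqslant4$, which hold for $\beta\leqslant2\sqrt5-4$. For the third, $\beta(2+\beta)\geqslant1$ gives

$$V(M_2v)=2+\beta+u\leqslant(2+\beta)(1+\beta u)\leqslant(2+\beta)V(v).\qquad\square$$

In the next lemma, $X\lesssim Y$ means that $X-Y$ is at most a constant times $(k+1)^2$. For vectors the relation is componentwise.

**Lemma 4**

*Given a scheme and a neighborhood of $f_0$, there are a function $f$ in the neighborhood and vectors $v_k=(a_k,d_k)$, with $v_0=0$ and $a_k\geqslant d_k$, such that the run of the scheme on $f$ satisfies*

$$\ln(1/|z_k-\alpha|)\lesssim d_k.$$

*Moreover, for every $\beta$ in Lemma 3, $V(v_{k+1})\lesssim\lambda V(v_k)$ if step $k+1$ is single, and $V(v_{k+1})\lesssim(2+\beta)V(v_k)$ if it is double.*

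*Proof.* We construct functions $f_k$, with minimizers $\alpha_k$, that fit the first $k$ answers. Let $\omega_k$ be the node polynomial of those steps, with $\omega_0=1$, and put $B_k=|\omega_k|+|\omega_k'|$. For a large constant $K$, define

$$a_k=-\ln|\omega_k(\alpha_k)|,\qquad d_k=-\ln B_k(\alpha_k),\qquad \eta_k=K^{-(k+1)^2}B_k(\alpha_k).$$

The degree of $\omega_k$ is at most $2k$, so it and its first two derivatives are bounded by $C^{k+1}$ on $|t|\leqslant2$. Hence $B_k(t)$ is within a factor 2 of $B_k(\alpha_k)$ when $|t-\alpha_k|\leqslant\eta_k$.

The first $k$ answers determine $z_k$ and $\omega_{k+1}$. The roots of $\omega_{k+1}$ and $\omega_{k+1}'$ are real, and together with $z_k$ they make at most $4k+4$ points. Choose a real $b$ with $|b-\alpha_k|\leqslant\eta_k$ whose distance from each of these points is at least $\eta_k/(4k+5)$.

We have $|f_k'(b)|\leqslant C\eta_k$. One of the polynomials $\omega_k(t)$ and $(t-b)\omega_k(t)$ has a derivative at $b$ of modulus at least $B_k(b)/2$. Add a multiple of that polynomial to $f_k$ so that the resulting function $f_{k+1}$ has $\alpha_{k+1}=b$, and use $f_{k+1}$ to answer step $k+1$. The earlier answers are unchanged, and

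$$\|f_{k+1}-f_k\|\leqslant C^{k+1}K^{-(k+1)^2}.$$

For $K$ large, the $f_k$ stay in the given neighborhood and converge there to a function $f$ that fits every answer.

Since $B_{k+1}(b)\leqslant8B_k(b)$, we have $\eta_{k+1}\leqslant16K^{-2k-3}\eta_k$. It follows that $|\alpha-b|\leqslant\eta_k/(8k+10)$, and hence $|z_k-\alpha|\geqslant\eta_k/(8k+10)$. This proves the first assertion.

For the second, let $v=(a,d)$ be formed from $\omega_k$ at the point $b$ instead of $\alpha_k$. Then $|d-d_k|\leqslant\ln2$. Each root $\xi$ of $\omega_k$ satisfies $|\alpha_k-\xi|\leqslant(4k+6)|b-\xi|$, so $a\lesssim a_k$. Thus $v\lesssim v_k$.

If $p$ is any of $\omega_k,\omega_{k+1},\omega_{k+1}'$, the choice of $b$ gives

$$|p'(b)/p(b)|\leqslant\sum_{p(\xi)=0}|b-\xi|^{-1}\leqslant\exp\bigl(d+O((k+1)^2)\bigr).\tag{5}$$

Since $u=\ln(1+|\omega_k'(b)/\omega_k(b)|)$ and $0\lesssim d$, we obtain $0\leqslant u\lesssim d$. In other words, $v$ is within $O((k+1)^2)$ of the cone in Lemma 3.

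Let $e^{-r}$ be the distance from $b$ to the nearest node of step $k+1$. Then $r\lesssim d$. Put $L=\omega_{k+1}'(b)/\omega_{k+1}(b)$, so that $u_{k+1}:=a_{k+1}-d_{k+1}=\ln(1+|L|)$. Because the nodes are real,

$$e^{2r}\leqslant\sum_{\omega_{k+1}(\xi)=0}\frac1{(b-\xi)^2}=L\left(L-\frac{\omega_{k+1}''(b)}{\omega_{k+1}'(b)}\right).$$

Bounding the last factor by (5), we get

$$2r-d\lesssim u_{k+1}.\tag{6}$$

This limits the cancellation that any scheme can arrange. There are now three cases.

*The step is double.* Then $a_{k+1}\leqslant a+2r\lesssim a+2d$, and (6) gives $d_{k+1}\lesssim a+d$. Hence $v_{k+1}\lesssim M_2v$.

*The step is single, at $x$, and $|r-u|>2$.* Then $a_{k+1}=a+r$ and

$$L=\frac{\omega_k'(b)}{\omega_k(b)}+\frac1{b-x}.$$

The two terms have moduli $e^u-1$ and $e^r$, so $u_{k+1}\geqslant r-1$. Hence $d_{k+1}\leqslant a+1$ and $v_{k+1}\lesssim M_1v$.

*The step is single and $|r-u|\leqslant2$.* Then $d_{k+1}\leqslant a_{k+1}=a+r\lesssim2a-d$. By (6), we also have $d_{k+1}\lesssim a-r+d\lesssim2d$. Hence $v_{k+1}\lesssim Rv$.

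The three maps and $V$ are Lipschitz continuous, and $V$ is monotone. Lemma 3 and the relation $v\lesssim v_k$ complete the proof. □

**Theorem 1**

*For every $c\geqslant1$, the optimal efficiency $E_1(c)$ is given by (1). A scheme restricted to single steps cannot guarantee efficiency greater than $\ln\varphi$, and a scheme restricted to double steps cannot guarantee efficiency greater than $\ln(1+\sqrt2)/c$.*

*Proof.* Let $E$ be the right side of (1). It is attained by Lemma 1. Its definition gives

$$e^E\geqslant\varphi,\qquad e^{cE}\geqslant1+\sqrt2,\qquad e^Ee^{cE}\geqslant4.$$

Choose $2+\beta=\min\{e^{cE},4/\varphi\}$. Since $4/\varphi=2\sqrt5-2$, this $\beta$ is admissible in Lemma 3, and $\lambda\leqslant e^E$. For the function supplied by Lemma 4, induction gives

$$V(v_k)\leqslant e^{Es_k}\sum_{j=1}^kO(j^2)e^{-Es_j}=O(e^{Es_k}).$$

As $d_k\leqslant V(v_k)$, we conclude that $\ln(1/|z_k-\alpha|)\leqslant O(e^{Es_k})$. No scheme can therefore guarantee efficiency greater than $E$. The restricted bounds follow in the same way with $\beta=2\sqrt5-4$ and $\beta=\sqrt2-1$, respectively. □

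## 4. OPTIMALITY IN SEVERAL VARIABLES

We will show that an expenditure slightly below $W$ multiplies the guaranteed number of digits by at most $O(n\ln^2n)$. Such an expenditure leaves a large space of Hessian perturbations undetected. Each of them turns an old uncertainty in the minimizer into a new one. The first lemma shows that this process can be continued even though the scheme disables some of the perturbations at each stage.

**Lemma 5**

*Let $\delta\geqslant1$. Let $\mathcal S$ be a space of real symmetric $n\times n$ matrices whose ranges lie in a subspace $Y$, and suppose that $\dim\mathcal S>\delta\dim Y$. Let $\mathcal S_1,\ldots,\mathcal S_T$ be subspaces of $\mathcal S$ of codimension at most $\delta^2/4$. Then there are $G_i\in\mathcal S_i$ with $\|G_i\|\leqslant1$ and $\|G_T\cdots G_1\|\geqslant\gamma$, where $\gamma>0$ depends only on $n$, $T$ and $\delta$.*

*Proof.* For a subspace $Z\subset Y$, let $\mathcal S(Z)$ consist of the members of $\mathcal S$ that vanish on $Z$. Choose $Z$ of largest dimension subject to

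$$\dim\mathcal S(Z)>\delta(\dim Y-\dim Z).$$

The zero subspace satisfies this inequality and $Y$ does not. Let $U_0\neq0$ be the orthogonal complement of $Z$ in $Y$. By symmetry, the members of $\mathcal S(Z)$ have their ranges in $U_0$. Comparison with the dimension of the space of symmetric operators on $U_0$ gives $\dim U_0>2\delta-1\geqslant\delta/2$.

If $U$ is a nonzero subspace of $U_0$, then $Z+U$ violates the displayed inequality. Hence the restrictions to $U$ of the members of $\mathcal S(Z)$ form a space of dimension greater than $\delta\dim U$.

Define $U_i$ as the span of the vectors $Gy$ with $G\in\mathcal S(Z)\cap\mathcal S_i$ and $y\in U_{i-1}$. These matrices restrict to linear maps from $U_{i-1}$ into $U_i$, so

$$\dim U_i\,\dim U_{i-1}\geqslant\delta\dim U_{i-1}-\delta^2/4.$$

By induction, $\dim U_i\geqslant\delta/2$ for every $i$. In particular, some product $G_T\cdots G_1$ is nonzero.

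The admissible tuples $(Y,\mathcal S,\mathcal S_1,\ldots,\mathcal S_T)$ form a closed subset of a finite union of products of Grassmannians. The maximum of $\|G_T\cdots G_1\|$ over the unit balls is continuous and positive on this compact set, which gives $\gamma$. □

From now on $n$ is large, and

$$\epsilon=1/\ln n,\qquad \nu=(1-4\epsilon)n,\qquad \kappa=\lfloor\epsilon^2n\rfloor,\qquad T=\lceil3n/\epsilon^2\rceil.$$

A *block* is a run of consecutive steps, $g$ of them double and $m$ of them single, such that

$$m<\tfrac12(\nu-g)_+^2.\tag{7}$$

A function $\omega\in\mathcal A$ is *invisible* if it vanishes at all points evaluated so far and its gradient vanishes at the points of the double steps. Its polynomial multiples are also invisible, and adding one of them to $f$ changes no answer.

**Lemma 6**

*Suppose that $f$ is near $f_0$ and fits the answers given so far, that $z$ is the present estimate, and that $\omega$ is invisible with $\|\omega\|\leqslant1$ and $|\omega(\alpha(f))|\geqslant\eta>0$. Let $\eta$ be smaller than a constant depending only on $n$ and $f_0$. Then the next block can be answered so that, at its end, there are a function $f^+$ fitting all answers and an invisible $\omega^+$ with*

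$$\|f^+-f\|\leqslant\eta,\qquad |z-\alpha(f^+)|\geqslant2\eta^3,$$
$$\|\omega^+\|\leqslant1,\qquad|\omega^+(\alpha(f^+))|\geqslant\eta^{24T+12}.$$

*Proof.* Let $\mathcal P_0$ be the space of real polynomials of degree at most two, with the Euclidean norm of the coefficients. For small $\theta\in\mathcal P_0$, let $\alpha(\theta)$ be the minimizer of $f+\omega\theta$, and let $H$ be the Hessian there. By the implicit function theorem, $\alpha(\theta)$ extends to a bounded holomorphic function on a complex ball of radius $1/C$. Its derivative $J=J(\theta)$ is given by

$$Jq=-H^{-1}\nabla(\omega q)(\alpha).\tag{8}$$

Differentiating in a direction $p$, we find that

$$(\partial_pJ)q=-H^{-1}\nabla^2(\omega q)(\alpha)\,Jp\qquad\text{whenever }Jq=0.\tag{9}$$

If $q(x)=e_1\cdot(x-\alpha(0))$, then (8) gives $|J(0)q|\geqslant\eta/C$. Consequently, one of the choices $\theta_0=0$ and $\theta_0=\eta^{3/2}q$ satisfies $|z-\alpha(\theta_0)|\geqslant\eta^{5/2}/C$. All further changes of $\theta$ will total $O(\eta^3)$, so the two assertions about $f^+$ will hold.

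*Step 1. Answering the block.* Divide the block into batches as it proceeds. A batch consists of one step of either kind, followed by as many consecutive single steps as possible, up to $\kappa$ of them. By (7), the number of batches is at most $1+g+m/\kappa\leqslant T$. Add empty batches so that there are exactly $T$.

Let $\mathcal P_i$ consist of the $q\in\mathcal P_0$ for which $\omega q$ is invisible after batch $i$. Let $\mathcal P_i'$ be the corresponding space after only the first step of that batch; for an empty batch, $\mathcal P_i'=\mathcal P_i$. Then $\mathcal P_{i-1}\supset\mathcal P_i'\supset\mathcal P_i$, and the second inclusion has codimension at most $\kappa$. The space $\mathcal P_i'$ is known before any step of batch $i$ is answered.

Put $\tau=\eta^{4T+2}$. Consider the surjective map

$$N_i(\theta):\mathcal P_i'\oplus\mathbb R^n\to\mathbb R^n,\qquad(q,w)\mapsto J(\theta)q+\tau w.$$

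Let $\Lambda_i(\theta)$ be the vector of its $n\times n$ minors in an orthonormal basis. This vector is holomorphic and bounded on a complex ball of radius $1/C$, and $|\Lambda_i(\theta)|\geqslant\tau^n$ at real $\theta$.

On $|\theta|\leqslant\eta$, its Taylor polynomial of degree $n(4T+2)+1$ approximates it, together with its first derivatives, to within $C\eta\tau^n$. All norms on polynomials of this degree are equivalent. After rescaling, we obtain a constant $K\geqslant1$, depending only on $n$, with the following property. If $\mathcal B$ is a ball of radius $\sigma$ in a real affine subspace, $\mathcal B$ lies in $|\theta|\leqslant\eta$, and $p$ is a unit vector parallel to that subspace, then

$$\max_{\mathcal B}|\partial_p\Lambda_i|\leqslant\frac K\sigma\max_{\frac12\mathcal B}|\Lambda_i|.\tag{10}$$

Here $\frac12\mathcal B$ is the concentric ball of half the radius.

Let $\mathcal B_i$ be the ball in $\theta_{i-1}+\mathcal P_{i-1}$ with center $\theta_{i-1}$ and radius $\sigma_i=\eta^3(4K)^{-i}$. Choose $\theta_i$ to maximize $|\Lambda_i|$ on $\frac12\mathcal B_i$, and answer batch $i$ with $f+\omega\theta_i$. This preserves all earlier answers.

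The final parameter $\theta_T$ lies in $\mathcal B_i$ and is within $\sigma_i/(4K)$ of $\theta_i$. By (10), $|\Lambda_i(\theta_T)|\geqslant\frac34|\Lambda_i(\theta_i)|$. A second application of (10) gives

$$|\partial_p\Lambda_i(\theta_T)|\leqslant C\eta^{-3}|p|\,|\Lambda_i(\theta_T)|\qquad(p\in\mathcal P_{i-1}).\tag{11}$$

In the rest of the proof, $\alpha$, $H$, $J$ and $N_i$ are evaluated at $\theta_T$. Since $|\theta_T|\leqslant C\eta^{3/2}$, we have $|\omega(\alpha)|\geqslant\eta/2$.

*Step 2. The undetected Hessians.* Choose a subspace $Y$ of dimension $n'=n-g$ that is orthogonal to $x-\alpha$ for the point $x$ of every double step in the block. Let $\mathcal S$ consist of the symmetric matrices $G$ with range in $Y$ for which

$$q_G(x)=\tfrac12(x-\alpha)^{\mathsf T}G(x-\alpha)$$

vanishes at the points of the $m$ single steps. At the points of the double steps, $q_G$ and $\nabla q_G$ vanish automatically. Hence $q_G\in\mathcal P_T$, and (8) gives $Jq_G=0$.

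Put $\delta=2\epsilon n$. Condition (7) says that $n'>2\delta$ and $m<(n'-2\delta)^2/2$. Therefore

$$\dim\mathcal S\geqslant\tfrac12n'(n'+1)-m>2\delta n'-2\delta^2>\delta n'.\tag{12}$$

*Step 3. Passing the uncertainty through a batch.* We claim that, for $p\in\mathcal P_{i-1}$ and $e\in\ker N_i$, the least norm solution $\xi$ of $N_i\xi=(\partial_pN_i)e$ satisfies

$$|\xi|\leqslant C\eta^{-3}|p|\,|e|.\tag{13}$$

To see this, take $|e|=1$. Choose an orthonormal basis whose first $n$ vectors span $(\ker N_i)^\perp$ and whose next vector is $e$. The norms in (11) do not depend on the basis. At $\theta_T$, only the first minor is nonzero. By Cramer's rule, the minor obtained by replacing column $j$ with the column of $e$ has derivative $\pm|\Lambda_i|\xi_j$ in the direction $p$. Thus (11) implies (13).

For $y\in\mathbb R^n$, let $(\Gamma_iy,w)\in\mathcal P_i'\oplus\mathbb R^n$ be the least norm solution of

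$$J\Gamma_iy+\tau w=-\omega(\alpha)H^{-1}y.$$

The map $\Gamma_i$ is linear. If $y=GJp$ with $G\in\mathcal S$, then (9) shows that the right side equals $(\partial_pJ)q_G$. Apply (13) with $e=(q_G,0)$. For $\|G\|\leqslant1$ and $p\in\mathcal P_{i-1}$, the polynomial $p^+=\Gamma_iGJp$ satisfies

$$|p^+|\leqslant C\eta^{-3}|p|,\qquad|Jp^++\omega(\alpha)H^{-1}GJp|\leqslant C\tau\eta^{-3}|p|.\tag{14}$$

Let $\mathcal S_i$ consist of the $G\in\mathcal S$ whose range lies in $\Gamma_i^{-1}(\mathcal P_i)$. That subspace of $\mathbb R^n$ has codimension at most $\kappa$. Hence $\mathcal S_i$ has codimension at most $\kappa n\leqslant\delta^2/4$ in $\mathcal S$. For $G\in\mathcal S_i$ we have $p^+\in\mathcal P_i$.

*Step 4. Passing it through the block.* In view of (12), Lemma 5 applies to the spaces $H^{-1/2}\mathcal S_iH^{-1/2}\subset H^{-1/2}\mathcal SH^{-1/2}$. After rescaling, it gives $G_i\in\mathcal S_i$ with $\|G_i\|\leqslant1$ and a unit vector $y$ such that

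$$|H^{-1}G_T\cdots H^{-1}G_1y|\geqslant1/C.$$

Put $p_0(x)=-(Hy)\cdot(x-\alpha)$, so that $Jp_0=\omega(\alpha)y$, and define $p_i=\Gamma_iG_iJp_{i-1}\in\mathcal P_i$. Repeated use of (14) yields

$$|p_T|\leqslant C\eta^{-3T},\qquad|Jp_T|\geqslant\eta^{T+1}/C-C\tau\eta^{-3T}.$$

The last term is $O(\eta^{T+2})$. For small $\eta$, the unit vector $p=p_T/|p_T|\in\mathcal P_T$ therefore satisfies $|Jp|\geqslant\tau$.

Finally, consider $\psi(t)=(\omega p)(\alpha(\theta_T+tp))$. By (8),

$$\psi'(0)=-(Jp)^{\mathsf T}H(Jp)\leqslant-\tau^2/C,$$

while $|\psi''|\leqslant C$. Hence $|\psi(t)|\geqslant\tau^5/C$ for $t=0$ or for $t=\tau^3$. With this $t$, put $f^+=f+\omega(\theta_T+tp)$. Let $\omega^+$ be $\omega p$ divided by a constant large enough to ensure $\|\omega^+\|\leqslant1$. Then $\omega^+$ is invisible and $|\omega^+(\alpha(f^+))|\geqslant\tau^6=\eta^{24T+12}$. □

**Theorem 2**

*Formula (2) holds uniformly for $1\leqslant c\leqslant n$, with an absolute implied constant. A scheme restricted to single steps cannot guarantee efficiency greater than $(2\ln n+O(\ln\ln n))/n^2$, and a scheme restricted to double steps cannot guarantee efficiency greater than $(\ln n+O(\ln\ln n))/(cn)$.*

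*Proof.* Lemma 2 gives the lower bound in (2). For the upper bound, put $W'=(1-4\epsilon)^2W$. Rescaling the variable in (4) shows that

$$cg+\tfrac12(\nu-g)_+^2\geqslant W'\qquad\text{for all }g\geqslant0.$$

Every run of steps with cost $cg+m<W'$ therefore satisfies (7).

Given a scheme, end each block just before the step that would bring its cost to $W'$ or more. Each block then costs at least $W'-c$. Apply Lemma 6 to the successive blocks, starting from $f_0$, $\omega=1$ and a small $\eta_0$. After $j$ blocks the parameter of the lemma is

$$\eta_j=\eta_0^{(24T+12)^j}.$$

The functions converge to an $f$ that fits every answer and satisfies $\|f-f_0\|\leqslant2\eta_0$. The estimate made after $j$ blocks is at distance at least $2\eta_j^3$ from the minimizer at the end of the next block. Later blocks move the minimizer by only $O(\eta_{j+1})$, so the true error is at least $\eta_j^3$. The efficiency on $f$ is consequently at most

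$$\frac{\ln(24T+12)}{W'-c}=\frac{\ln n+O(\ln\ln n)}W.$$

Since $\eta_0$ is arbitrarily small, this proves (2).

If only single steps are used, (7) follows with $n^2/2$ in place of $W$. If only double steps are used, it follows with $cn$ in place of $W$. The same argument gives the restricted bounds. □

## 5. CONCLUDING REMARKS

The advantage of mixing has a different source in the two theorems. In several variables it comes from the symmetry of the Hessian. The $i$th gradient difference reveals only $n-i+1$ new entries, so it is worth its price only while that number exceeds $c$. If $c=\vartheta n$ with $0<\vartheta<1$ fixed, then $W=(\vartheta-\vartheta^2/2)n^2$ is smaller than both $cn$ and $n^2/2$. By Theorem 2, Algorithm 3 then outperforms every unmixed scheme for large $n$.

In one variable the advantage comes from cancellation. After a double step, the minimizer is known just accurately enough to place a third node that nearly annihilates $\omega'(\alpha)$. The numerical gain is modest, about 1.7% at the cost $c\approx1.83$ where the two unmixed schemes tie. Theorem 1 shows that no other placement of nodes and no other pattern of steps can add to it. The theorem also covers the two-processor setting discussed in Ref. [2], with $c$ the time for two simultaneous evaluations relative to the time for one.

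The points $x$ and $y$ of Algorithm 2 lie on opposite sides of $\alpha$ whenever $|z-\alpha|<|x-\alpha|/3$, which suggests combining it with a bracketing strategy. We have not analyzed such a combination, rounding errors, or randomized schemes. Theorem 1 does not cover a derivative bought without the value at the same point. For fixed $n\geqslant2$, we have not determined $E_n(c)$ exactly.
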